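# Resolution Search with Random Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posta, Ferland and Michelon proved that Resolution Search explores a finite space $\mathcal X$ in at most $|\mathcal X|$ iterations. We lower this bound by an exponential factor when $\mathcal X$ is an $n$-dimensional integer box, the objective is monotone, and each constraint involves at most $k\ge2$ variables. With a randomized *obstacle* procedure and a suitable marking rule, the expected number of iterations is at most $3n|\mathcal X|\exp(-n/(2k))$, whatever the domain sizes. If the objective is accessible only through one evaluation per iteration, the exponent is optimal up to an absolute constant factor for large $n$. A variant shows that every unsatisfiable $k$-CNF formula has a tree-like resolution refutation with at most $(n+1)(2k/(k+1))^n$ leaves.

**Keywords.** Resolution Search, discrete optimization, convergence, tree-like resolution.

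## 1. Introduction and general concepts

We study the problem

$$\min\{f(x):x\in\mathcal X\},\qquad \mathcal X=\prod_{i=1}^n\{0,1,\dots,q_i-1\},\tag{P}$$

where every $q_i\ge2$ and $f$ takes the value $+\infty$ on infeasible solutions.

Chvátal [5] proposed Resolution Search for 0-1 problems, and Hanafi and Glover [8] adapted it to mixed integer programs. Posta, Ferland and Michelon [12] then formulated it for arbitrary discrete spaces. Their main theorem bounds the number of iterations by $|\mathcal X|$. The method has been successful on multidimensional knapsack instances [4, 15], but we know of no better bound for it. Some assumption is needed to obtain one, since each nogood supplied to the search might cover a single solution.

More is known about other methods when each constraint involves at most $k$ variables. For $k$-CNF formulas, Monien and Speckenmeyer [11] obtained search trees of size about $1.62^n$, $1.84^n$ and $1.93^n$ for $k=3,4,5$. Bonacina and Talebanfard [3] showed that unsatisfiable $k$-CNF formulas have tree-like resolution refutations of size $2^{(1-\Omega(1/k))n}$. We borrow from that work, and from Impagliazzo, Matthews and Paturi [10], the idea of branching first on a random set of variables.

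Our counting is close to that of local search. Following Schöning [14], Dantsin et al. [6] solved $k$-SAT in time about $(2k/(k+1))^n$, and Scheder [13] treated larger domains by ordering their values cyclically. Fomin et al. [7] obtained $(2-1/k)^n$ for subset problems with $k$-way branching. These three rates reappear below. However, those algorithms search overlapping regions around many starting points, and they do not provide a Branch and Bound tree or a resolution derivation.

In this paper we keep the update rules of [12], and we specify the *obstacle* procedure and the choice of marked predicates. For $k\ge2$ we prove the following.

- If the objective is nondecreasing and each constraint involves at most $k$ variables, the expected number of iterations is at most
$$3n\,|\mathcal X|\prod_{i=1}^n\Big(1-\frac{q_i-1}{kq_i}\Big)\le 3n\,|\mathcal X|\exp\Big(-\frac n{2k}\Big).$$
This is a case of Theorem 1, which allows nogoods of any length and contains the bound $|\mathcal X|$ as its weakest case.
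- If each solution has a nogood on at most $k$ variables, chosen independently of the run, the bound improves to $3n|\mathcal X|\prod_i\frac{1-1/k}{1-k^{-q_i}}$ (Theorem 2 and Corollary 1). For unsatisfiable $k$-CNF formulas we obtain refutations of size about $1.5^n$, $1.6^n$ and $1.67^n$ for $k=3,4,5$. The order $1/k$ of the saving is that of [3]. To our knowledge, the base $2k/(k+1)$ is new for resolution.
- For the problems of the first item, an exact method that accesses the objective only by evaluation can need $|\mathcal X|\exp(-n/\lfloor k/2\rfloor-O(k\max_i q_i))$ evaluations (Theorem 3).

These results concern iterations, evaluations and proof size. We claim no record running time for satisfiability, for which much faster algorithms of another kind have been announced (see the discussion in [1]).

### 1.1. Example

We call (P) a **$k$-sparse monotone problem** if feasibility is defined by a list of constraints on at most $k$ variables each, and if $f$ agrees on feasible solutions with a function $g:\mathcal X\to\mathbb R$ that is nondecreasing in every variable. The constraints are otherwise arbitrary.

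A separable objective $\sum_i c_i(x_i)$ becomes nondecreasing once the values of each variable are sorted by cost. The class therefore contains all bounded integer linear programs with at most $k$ nonzero coefficients per row.

Our running instance minimizes $x_1+x_2+x_3$ over $\{0,1\}^3$ subject to

$$x_1+x_2\ge1,\qquad x_1+x_3\ge1,\qquad x_2+x_3\ge1 .$$

### 1.2. Definitions

Let $\bar z$ be the value of the best solution found so far, initially $+\infty$. We write $e_i$ for the $i$-th unit vector and put $N=\sum_i(q_i-1)$. The first definition recalls the vocabulary of [12].

**Definition 1.** A subset of $\mathcal X$ is **explored** if $f\ge\bar z$ on it. A **clause** $C$ is a set of predicates, and its **cover** $X(C)$ consists of the solutions that verify all of them. A clause is **nogood** if its cover is explored. The complement of a predicate $\gamma$ is written $\bar\gamma$.

**Definition 2.** For $1\le t\le q_i-1$, the predicate $(x_i<t)$ is a **ceiling**, and its complement $(x_i\ge t)$ is a **floor**. The **corner** of a clause $U$ is the solution $w$ such that $w_i$ is the largest $t$ with $(x_i\ge t)\in U$, or $0$ if there is none.

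We use only floors and ceilings. The trivial bounds $(x_i\ge0)$ and $(x_i<q_i)$ are always omitted from clauses.

**Definition 3.** Suppose that a set $I(w)\subseteq\{1,\dots,n\}$ is fixed for each $w\in\mathcal X$ before the search begins. An **oracle with scopes $I$** receives a solution $w$, possibly improves $\bar z$, and returns a nogood clause made of

- floors $(x_i\ge w_i)$, for any indices $i$, and
- ceilings $(x_i<w_i+1)$, for indices $i\in I(w)$ only.

The oracle is **two-sided** if its floors also use only indices in $I(w)$.

Every problem (P) has such an oracle with $I(w)=\{1,\dots,n\}$: evaluate $f(w)$, update $\bar z$, and return the clause that covers $w$ alone.

**Example 1.** A $k$-sparse monotone problem has an oracle with $|I(w)|\le k$. If $w$ is infeasible, let $I(w)$ index the variables of the first violated constraint, and return the clause that fixes them to their values in $w$. If $w$ is feasible, evaluate $g(w)$, update $\bar z$, and return the floors describing $\{x:x\ge w\}$, with $I(w)=\emptyset$.

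Similarly, suppose that $f=\max_j f_j$, where each $f_j$ depends on at most $k$ variables. Fixing the variables of the first $f_j$ that attains the maximum at $w$ gives a two-sided oracle with $|I(w)|\le k$. □

## 2. Outline of the search

The search maintains a **family** $\mathcal F=[C_1,\dots,C_m]$ of nogood clauses, each with a **marked predicate** $\mu_j\in C_j$. Put

$$U_0=\emptyset,\qquad U_j=U_{j-1}\cup(C_j\setminus\{\mu_j\})\cup\{\bar\mu_j\},$$

and let $w^j$ be the corner of $U_j$. In this notation, the procedure of [12] starts from the empty family and repeats the following iteration.

**Procedure *ResolutionSearch*.**

- **Step 1.** Let $S=\mathit{obstacle}(U_m)$, and perform whichever of the next two steps applies.
- **Step 2.1, if $S\not\subseteq U_m$.** Append $S$ to $\mathcal F$ and mark a predicate of $S\setminus U_m$.
- **Step 2.2, if $S\subseteq U_m$.** Set $R=S$. For $j=m,\dots,1$, if $\bar\mu_j\in R$, replace $R$ by the resolvent $(R\setminus\{\bar\mu_j\})\cup(C_j\setminus\{\mu_j\})$. Let $r$ be the least index with $R\subseteq U_r$. If $r=0$, stop. Otherwise replace $\mathcal F$ by $[C_1,\dots,C_{r-1},R]$ and mark a predicate of $R\setminus U_{r-1}$.

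It remains to choose *obstacle* and the marks. Our choice deliberately weakens the nogoods of the oracle, so that the search finishes one small box before it moves to another.

**Definition 4.** Fix sets $K_i\subseteq\{1,\dots,q_i-1\}$. A ceiling $(x_i<t)$ is a **wall** if $t\in K_i$. For $w\in\mathcal X$, the clause $W(w)$ contains, for each $i$, the wall $(x_i<t)$ with the least $t>w_i$, if there is one. We also put

$$E(w)=W(w)\cup\{(x_i<w_i+1):i\in I(w)\}.$$

Note that $w$ verifies $E(w)$, and that every wall in $E(w)$ belongs to $W(w)$.

**Procedure *obstacle*$(U)$.** Call the oracle at the corner $w$ of $U$, which we call the **probe** of the iteration. Return the union of the oracle's clause and $W(w)$.

**Marking rule.** Mark a wall only if all the eligible predicates are walls.

The returned clause is nogood, since it contains a nogood clause. It may hold both a wall and a tighter ceiling on the same variable. It then need not satisfy Definition 7 of [12], which concerns all markable predicates, including those that our rule never marks. We therefore prove every property that we need.

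## 3. Aligned families

**Definition 5.** The family $\mathcal F$ is **aligned** if the following hold for $1\le j\le m$.

- (A1) $\mu_j\in C_j\setminus U_{j-1}$, and $C_j\setminus U_{j-1}\subseteq E(w^{j-1})$.
- (A2) If $\mu_j$ is a wall, then every predicate of $C_j\setminus U_{j-1}$ is a wall.
- (A3) If $\mu_j$ is not a wall, then $W(w^{j-1})\subseteq U_j$.

**Proposition 1.** *In an aligned family, the following hold for $1\le j\le m$.*

1. *The mark $\mu_j$ is a ceiling $(x_i<t)$ with $t>w^{j-1}_i$, and $w^j$ is obtained from $w^{j-1}$ by raising coordinate $i$ to $t$. The floors of $U_j$ are $\bar\mu_1,\dots,\bar\mu_j$.*
2. *$w^j\in X(U_j)$.*
3. *If $l\le j$ and $\mu_l$ is not a wall, then $\mu_j$ is not a wall and $W(w^j)=W(w^{l-1})$.*

*In particular, $m\le N$.*

PROOF. By (A1), the predicates of $C_j\setminus U_{j-1}$ are ceilings verified by $w^{j-1}$. This gives the first assertion. The sum of the coordinates of $w^j$ thus increases strictly with $j$, so $m\le N$.

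We prove the other two assertions together by induction on $j$, starting from $w^0\in X(U_0)$.

Suppose that $\mu_l$ is not a wall for some $l<j$. The induction hypothesis and (A3) give $W(w^{j-1})=W(w^{l-1})\subseteq U_{j-1}$. Every wall of $E(w^{j-1})$ then lies in $U_{j-1}$, so $\mu_j$ is not a wall, by (A1).

Next, write $\mu_j=(x_i<t)$. The corner $w^j$ verifies the floors of $U_j$ by definition. All ceilings of $U_j$ are verified by $w^{j-1}$, by induction and (A1). Hence, if $w^j$ violates one of them, it has the form $(x_i<t')$ with $w_i^{j-1}<t'\le t$. Since $\mu_j\notin U_j$, we have $t'<t$, and so $t\ge w_i^{j-1}+2$. By (A1), $\mu_j$ is then the nearest wall above $w_i^{j-1}$, and $(x_i<t')$ is not a wall. But the previous paragraph shows that $\mu_1,\dots,\mu_j$ are all walls in this case. By (A2), all ceilings of $U_j$ are walls, a contradiction. Thus $w^j\in X(U_j)$.

Finally, let $l\le j$ with $\mu_l$ not a wall. We have $w^j\ge w^{l-1}$, and $w^j$ verifies $W(w^{l-1})\subseteq U_j$. The two points therefore have the same nearest walls. □

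## 4. Updating an aligned family

The empty family is aligned. We now assume that $\mathcal F$ is an aligned family of nogood clauses, and we treat the two updates in turn.

### 4.1. The clause $S$ is not contained in $U_m$

**Proposition 2.** *Step 2.1 produces an aligned family of nogood clauses.*

PROOF. The clause $S$ is nogood. Its floors have the form $(x_i\ge w^m_i)$, so they belong to $U_m$ by the definition of the corner. Its ceilings belong to $E(w^m)$. This gives (A1) at position $m+1$, and the marking rule gives (A2). Since $W(w^m)\subseteq S$, condition (A3) holds as well. □

### 4.2. The clause $S$ is contained in $U_m$

**Proposition 3.** *The clause $R$ computed in Step 2.2 is nogood and is contained in $U_m$. If $r=0$, then $\mathcal X$ is explored. Otherwise*

$$R\subseteq U_{r-1}\cup(C_r\setminus\{\mu_r\}),\tag{1}$$

*and the new family is aligned.*

PROOF. A solution covered by a resolvent verifies $\mu_j$ or $\bar\mu_j$, so it is covered by one of the two parent clauses. Thus $R$ stays nogood. It also stays inside $U_m$, which contains every $C_j\setminus\{\mu_j\}$. If $r=0$, then $R=\emptyset$ and $X(R)=\mathcal X$.

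By (A1) and Proposition 1, the floors of $C_j$ are among $\bar\mu_1,\dots,\bar\mu_{j-1}$. By downward induction, the same is true of $R$ once index $j$ has been processed. The final clause $R$ therefore has no floor. It contains every ceiling of $S$, because only floors are removed.

Suppose that $r\ge1$. Since $R\subseteq U_r$ and $\bar\mu_r\notin R$, we obtain (1). This gives (A1) for the new clause, and (A2) follows from the marking rule.

For (A3), suppose that the new mark is not a wall. It belongs to $C_r\setminus U_{r-1}$ by (1), so the old mark $\mu_r$ was not a wall either, by (A2). Proposition 1 then gives $W(w^{r-1})=W(w^m)$. These walls are ceilings of $S$, so they belong to $R$. None of them is marked, so they all belong to the new $U_r$. □

## 5. Convergence

The first lemma is the restricted reach argument of [5, 12], applied to probes.

**Lemma 1.** *No solution is probed twice.*

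PROOF. Put $Y=\bigcup_{j=1}^m X(U_{j-1}\cup C_j)$. This set is disjoint from $X(U_m)$, because $\mu_j\in C_j$ and $\bar\mu_j\in U_m$. By Proposition 1, the probe $w^m$ is therefore outside $Y$. It suffices to show that the updated set $Y$ contains both the old one and $w^m$.

Step 2.1 adds to $Y$ the set $X(U_m\cup S)$, which contains $w^m$. Step 2.2, unless it stops, replaces the terms with $j\ge r$ by $X(U_{r-1}\cup R)$. By (1), the clause $U_{r-1}\cup R$ is contained in $U_m$ and in $U_{j-1}\cup C_j$ for every $j\ge r$. Its cover thus contains $w^m$ and all the replaced terms. □

This already bounds the number of iterations by $|\mathcal X|$. To go further, we identify the solutions that can be probed.

**Definition 6.** A **walk** is a sequence $v^0,\dots,v^\ell$ of solutions, with $\ell\ge0$, such that

- $v^0_i\in K_i\cup\{0\}$ for every $i$;
- for $1\le s\le\ell$, we have $v^s=v^{s-1}+e_{i_s}$ for some $i_s\in I(v^{s-1})$ with $v^s_{i_s}\notin K_{i_s}$.

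**Lemma 2.** *The number of iterations is at most the number of walks.*

PROOF. Consider the family at the start of an iteration. By Proposition 1, the marks that are walls form an initial segment $\mu_1,\dots,\mu_h$, possibly empty. Hence $w^h_i\in K_i\cup\{0\}$ for every $i$.

For $j>h$, condition (A1) shows that $\mu_j=(x_i<w_i^{j-1}+1)$, where $i\in I(w^{j-1})$ and $w_i^{j-1}+1\notin K_i$. Thus $w^h,\dots,w^m$ is a walk ending at the probe. By Lemma 1, different iterations give different walks. □

Many walls give many starting points, while few walls allow many walks from each of them. We balance the two effects by drawing the walls at random. Given weights $\lambda_1,\dots,\lambda_n\in[0,1)$, put

$$\theta=\max_{w\in\mathcal X}\sum_{i\in I(w)}\lambda_i,\qquad H=1+\theta+\dots+\theta^N .$$

**Theorem 1.** *Consider an oracle with scopes $I$. For every choice of walls, the procedure explores $\mathcal X$ in at most $|\mathcal X|$ iterations, and the family never has more than $N$ clauses. If each $t\in\{1,\dots,q_i-1\}$ is placed in $K_i$ with probability $1-\lambda_i$, all choices being independent, then the expected number of iterations is at most*

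$$H\,|\mathcal X|\prod_{i=1}^n\Big(1-\frac{q_i-1}{q_i}\,\lambda_i\Big).$$

PROOF. The first statement follows from Propositions 1 to 3 and Lemma 1. For the second, Lemma 2 reduces the task to counting walks.

Call a sequence $v^0,\dots,v^\ell$ in $\mathcal X$ a *candidate* if $v^s=v^{s-1}+e_{i_s}$ with $i_s\in I(v^{s-1})$ for every $s$. The set of candidates does not depend on the walls, and every candidate has $\ell\le N$.

A candidate is a walk exactly when, for each $i$, we have $v_i^0\in K_i\cup\{0\}$ and none of $v_i^0+1,\dots,v_i^\ell$ lies in $K_i$. These conditions concern distinct random choices, so they hold with probability

$$\prod_{i:\,v^0_i>0}(1-\lambda_i)\ \prod_{s=1}^{\ell}\lambda_{i_s}.$$

Fix $v^0$ and $\ell$, and sum the second product over $i_\ell$, then over $i_{\ell-1}$, and so on. Each summation contributes a factor of at most $\theta$, so the total is at most $\theta^\ell$. Summing over $\ell$ and $v^0$, the expected number of walks is at most

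$$H\prod_{i=1}^n\big(1+(q_i-1)(1-\lambda_i)\big),$$

which is the stated bound. □

With all weights equal to zero, the bound is exactly $|\mathcal X|$.

A two-sided oracle allows a further gain. Its answer at $w$ shows that the set $\{x:x_i=w_i\text{ for all }i\in I(w)\}$ is explored. This set is described by floors and ceilings on $I(w)$ however the values of each variable are labelled, so we may also choose the labels at random.

Independently for each $i$, draw a set $Z_i$ of residues modulo $q_i$ by including each residue independently with probability $1-\lambda_i$, conditioned on $Z_i\ne\emptyset$. Shift the labels of $x_i$ cyclically so that one element of $Z_i$ receives the label $0$. Let $K_i$ consist of the new labels of the other elements of $Z_i$. We call the result **cyclic random walls**.

**Theorem 2.** *With a two-sided oracle and cyclic random walls, the expected number of walks, and hence of iterations, is at most*

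$$H\,|\mathcal X|\prod_{i=1}^n\frac{1-\lambda_i}{1-\lambda_i^{q_i}} .$$

PROOF. Read each walk in the original labels. It becomes a sequence $v^0,\dots,v^\ell$ whose step $s$ adds $1$, modulo $q_{i_s}$, to a coordinate $i_s\in I(v^{s-1})$. The number $d_i$ of steps in coordinate $i$ is at most $q_i-1$. The set of sequences with these two properties does not depend on the sets $Z_i$.

If such a sequence comes from a walk, then for each $i$ the residue $v_i^0$ lies in $Z_i$ and the next $d_i$ residues do not. These $d_i+1$ residues are distinct, and the condition implies $Z_i\neq\emptyset$. The probability that it holds for all $i$ is therefore

$$\prod_{i=1}^n\frac{(1-\lambda_i)\lambda_i^{d_i}}{1-\lambda_i^{q_i}}=\prod_{i=1}^n\frac{1-\lambda_i}{1-\lambda_i^{q_i}}\ \prod_{s=1}^{\ell}\lambda_{i_s}.$$

As in Theorem 1, the last product sums to at most $H$ for each of the $|\mathcal X|$ choices of $v^0$. □

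**Corollary 1.** *Suppose that $|I(w)|\le k$ for all $w$, where $k\ge2$, and take $\lambda_i=(1-1/n)/k$. With the walls of Theorem 1, the expected number of iterations is at most*

$$3n\,|\mathcal X|\prod_{i=1}^n\Big(1-\frac{q_i-1}{kq_i}\Big)\le3n\,|\mathcal X|\exp\Big(-\frac n{2k}\Big).\tag{2}$$

*This applies to every $k$-sparse monotone problem. With a two-sided oracle and cyclic random walls, it is at most*

$$3n\,|\mathcal X|\prod_{i=1}^n\frac{1-1/k}{1-k^{-q_i}}\le3n\,|\mathcal X|\Big(\frac k{k+1}\Big)^n.\tag{3}$$

PROOF. We have $\theta\le1-1/n$, so $H\le n$. Moreover $\lambda_i\le1/k$ and

$$1-\lambda_i=\Big(1-\frac1k\Big)\Big(1+\frac1{n(k-1)}\Big)\le\Big(1-\frac1k\Big)\Big(1+\frac1n\Big).$$

Each factor of the products in Theorems 1 and 2 is thus at most $1+1/n$ times its value at $\lambda_i=1/k$. The bounds follow from $(1+1/n)^n<3$ and $q_i\ge2$. Example 1 supplies the oracle for $k$-sparse monotone problems. □

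**Corollary 2.** *For $k\ge2$, every unsatisfiable $k$-CNF formula on $n$ variables has a tree-like resolution refutation with at most $(n+1)(2k/(k+1))^n$ leaves.*

PROOF. Let $I(w)$ index the variables of the first disjunction falsified by $w$. This defines a two-sided oracle. With $\lambda_i=1/k$ we have $H\le n+1$, so Theorem 2 gives labels and walls with at most $(n+1)(2k/(k+1))^n$ walks.

We build a decision tree in these labels. First branch on every variable that carries a wall. The least point of each resulting subcube is a walk of length zero.

Now consider a subcube whose least point $v$ ends a walk. Branch on the unfixed variables of $I(v)$ one after another, continuing along the branch with value $0$. The subcube reached at the end falsifies the disjunction associated with $v$, and becomes a leaf. Each branch with $x_i=1$ gives a smaller subcube whose least point is $v+e_i$. This point ends a walk, because $x_i$ carries no wall, and we treat that subcube recursively.

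The leaves are disjoint and each contains the end of a walk, so there are no more leaves than walks. By the standard conversion, a decision tree in which every leaf falsifies a disjunction of the formula yields a tree-like resolution refutation with no more leaves. □

## 6. Recycling when the scopes are not fixed

Definition 3 fixes the scopes in advance, whereas the nogoods allowed in [12] may depend on the whole history of the search. For nogoods on $k$ variables, restarts and a long-term memory remove this restriction.

**Proposition 4.** *Let $2\le k\le n$, $q=\max_iq_i$ and $M=\binom nkq^k$. Suppose that some procedure, given any $w$, returns a nogood clause covering $w$, together with $k$ variables that determine membership in its cover. Its answers may depend arbitrarily on the past. Then Resolution Search, with restarts and at most $M$ stored clauses, solves (P) in an expected number of iterations at most $M+1$ times the bound (3).*

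PROOF. The memory holds nogood clauses that each fix exactly $k$ variables, in the original labels. The search proceeds in phases. Each phase starts with the empty family and with fresh cyclic random walls, drawn as in Corollary 1.

A probe $w$ is answered by the first stored clause that covers it. If there is none, we call the given procedure, store the clause fixing the $k$ reported variables to their values in $w$, and start a new phase. The stored clause is nogood, and it is new because it covers $w$. There are therefore at most $M+1$ phases.

At the start of a phase, let $I(w)$ index the variables of the first stored clause covering $w$, with $I(w)=\emptyset$ if there is none. These scopes are fixed before the walls are drawn. The proofs of Lemmas 1 and 2 apply to all probes of the phase, including the last, since they use only the preceding iterations. Conditionally on the earlier phases, the expected length of the phase is thus bounded by (3). Summing over the phases completes the proof. □

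## 7. A lower bound

We finally show that the exponent in (2) has the right order, for every domain size. The next lemma uses the averaging argument of colour-coding [2]. Its 0-1 case is closely related to the question of depth-three circuits for the majority function [9], and we claim no priority for that case.

**Lemma 3.** *Let $k\ge2$, $b=\lfloor k/2\rfloor$ and $q=\max_iq_i$. There are constraints on $\mathcal X$, each involving at most $k$ variables, whose feasible solutions all have the same sum of coordinates and number at least*

$$|\mathcal X|\exp\big(-\lceil n/b\rceil-b(q-1)\big).\tag{4}$$

PROOF. Split the variables into $p=\lceil n/b\rceil$ blocks of size at most $b$. Let $\sigma_j(x)$ be the sum of the variables in block $j$, so that $0\le\sigma_j(x)\le\Delta$, where $\Delta=b(q-1)$. Given integers $o_1,\dots,o_p$, impose

$$1\le\sigma_j(x)+o_j\le p\quad\text{for all }j,\qquad \sigma_j(x)+o_j\ne\sigma_l(x)+o_l\quad\text{for all }j\ne l .$$

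Each constraint involves at most $2b\le k$ variables. A solution is feasible exactly when the numbers $\sigma_j(x)+o_j$ form a permutation of $1,\dots,p$. Its coordinates then sum to $p(p+1)/2-\sum_jo_j$.

Draw the $o_j$ independently and uniformly from the $p+\Delta$ integers $1-\Delta,\dots,p$. For a fixed $x$, each permutation arises from exactly one such choice. Hence $x$ is feasible with probability

$$\frac{p!}{(p+\Delta)^p}=\frac{p!}{p^p}\Big(1+\frac\Delta p\Big)^{-p}\ge\exp(-p-\Delta).$$

Some choice of the $o_j$ makes at least this fraction of $\mathcal X$ feasible. □

**Theorem 3.** *Take the constraints of Lemma 3. Consider any algorithm, deterministic or randomized, that knows these constraints, accesses a nondecreasing objective $g$ only by evaluating it, and always returns the optimal value. When $g(x)=\sum_ix_i$, the number of evaluations it makes is at least (4).*

PROOF. Suppose that a run ends without evaluating $g$ at some feasible solution $a$. Define $g'(a)=g(a)-1/2$, and $g'=g$ elsewhere. The function $g'$ is nondecreasing, since $g$ differs by at least $1$ on distinct comparable solutions. The same run can occur with $g'$. But $g$ is constant on the feasible solutions, so $g$ and $g'$ have different optimal values, and one of the two answers is wrong. Every feasible solution must therefore be evaluated. □

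Theorem 3 applies to Resolution Search with any marking rule and any recycling, provided that it learns about $g$ only through one evaluation per iteration, as in Example 1. It does not apply to an *obstacle* procedure that exploits a formula for $g$.

Fix $k$, let all domains have the same fixed size $q$, and let $n$ grow. In this model, (2) and Theorem 3 show that the best possible guarantee for $k$-sparse monotone problems has the form $|\mathcal X|\exp(-cn)$, with

$$\frac{q-1}{qk}-o(1)\ \le\ c\ \le\ \frac1{\lfloor k/2\rfloor}+o(1).$$

The ratio of the two limits is at most $6$, and it tends to $2$ as $q$ and $k$ grow. We do not determine the exact constant, and we do not claim that (3) is optimal.

## Appendix

We trace the procedure on the instance of Section 1.1, with the oracle of Example 1. Write $\alpha_i$ for the ceiling $(x_i<1)$, and suppose that $\alpha_3$ is the only wall. Marked predicates are underlined.

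| Iteration | Probe | $S$ | Step | Family after the iteration |
|---|---|---|---|---|
| 1 | $(0,0,0)$ | $\{\alpha_1,\alpha_2,\alpha_3\}$ | 2.1 | $[\{\underline{\alpha_1},\alpha_2,\alpha_3\}]$ |
| 2 | $(1,0,0)$ | $\{\alpha_2,\alpha_3\}$ | 2.2 | $[\{\underline{\alpha_2},\alpha_3\}]$ |
| 3 | $(0,1,0)$ | $\{\alpha_1,\alpha_3\}$ | 2.1 | $[\{\underline{\alpha_2},\alpha_3\},\{\underline{\alpha_1},\alpha_3\}]$ |
| 4 | $(1,1,0)$ | $\{\bar\alpha_1,\bar\alpha_2,\alpha_3\}$ | 2.2 | $[\{\underline{\alpha_3}\}]$ |
| 5 | $(0,0,1)$ | $\{\alpha_1,\alpha_2\}$ | 2.1 | $[\{\underline{\alpha_3}\},\{\underline{\alpha_1},\alpha_2\}]$ |
| 6 | $(1,0,1)$ | $\{\bar\alpha_1,\bar\alpha_3\}$ | 2.2 | $[\{\underline{\alpha_3}\},\{\underline{\alpha_2}\}]$ |
| 7 | $(0,1,1)$ | $\{\bar\alpha_2,\bar\alpha_3\}$ | 2.2 | $R=\emptyset$, the search stops |

The first four probes end walks that start at $(0,0,0)$. The wall is marked at iteration 4, once the box $x_3=0$ is explored. The last three probes end walks that start at $(0,0,1)$. The procedure returns $(1,1,0)$, of value $2$.
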